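# How Many Frames Does It Take to Find a Moving Object in Turbulence?

Claude

*Autonomous unpublished manuscript*

**Abstract—** Oreifej, Li, and Shah detect tiny moving objects in turbulence by contrasting their linear motion with the Gaussian motion of a static scene. We determine how far this cue can be pushed in a particle model. The scene is an unknown set of identical point features of density at most one. Every frame displaces each feature by an independent Gaussian vector of variance $\sigma^2$ per coordinate. The object is one more such feature, moving linearly at a speed of order $L^\alpha$ in a field of view of size $L$, where $0<\alpha<1$ and $L\to\infty$. Let $T^*=8\pi\sigma^2(1+1/\alpha)$. With more than $T^*+1$ frames, an explicit detector recovers the trajectory to within a bounded distance with high probability. With at most $(1-\varepsilon)T^*$ frames, and $\sigma$ large in terms of $\alpha$ and $\varepsilon$, every method misses the object by more than $L^{1-\varepsilon}$ with probability tending to one, in the worst case over scenes and trajectories. The threshold is thus asymptotically sharp in strong turbulence, including its constant.

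**Index Terms—** Turbulence, Moving Object Detection, Minimax Lower Bound, Perturbed Lattice, Phase Unwrapping.

## 1 INTRODUCTION

Air turbulence makes every feature of a static scene appear to move. Once the displacements exceed the spacing between similar features, a feature can no longer be followed from one frame to the next. A tiny object that resembles its surroundings is then revealed only by its motion, which must be separated from the motion of everything else.

Oreifej, Li, and Shah [1] posed this problem with the background unknown, and addressed it by splitting the video into background, turbulence, and object. Their decomposition is guided by a confidence map, which models the position of each particle of a grid as a Gaussian and regards linear motion as evidence of an object. In this paper, we ask how many frames any method needs when this is the only cue.

We work with the following version of the three components.

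1) *The Background:* A *scene* is a set $S\subset\mathbb R^2$ with at most $(\ell+2)^2$ points in every axis-parallel square of side $\ell$, for all $\ell>0$. The observer does not know $S$.

2) *The Turbulence:* In frame $t$, the feature $y\in S$ appears at $y+\sigma g_{y,t}$. All vectors $g$ are independent standard Gaussians in $\mathbb R^2$.

3) *The Moving Object:* Fix $0<\alpha<1$, let $L$ be a large integer, and put $V=L^\alpha$. A *track* is a sequence $z_t=x+(t-1)v$ with $x\in[-L,L]^2$ and $V\le|v|\le2V$.

The observations are the unlabeled sets

$$X_t=\big(\{y+\sigma g_{y,t}:y\in S\}\cup\{z_t+\sigma g_t\}\big)\cap W,\qquad t=1,\dots,T,\tag{1}$$

where $W=[-2L,2L]^2$. We write $\mathbb P_{S,z}$ for their law, and let $L\to\infty$ with $\alpha,\sigma,T$ fixed. The critical number of frames turns out to be

$$T^*=8\pi\sigma^2\Big(1+\frac1\alpha\Big).\tag{2}$$

Our contributions are as follows. First, for every $\sigma$, we give a confidence score that recovers the track to within a bounded distance when $T>T^*+1$. Second, for large $\sigma$, we construct scenes on which no method can even roughly locate the object when $T\le(1-\varepsilon)T^*$. Finally, we show how to turn a Hellinger affinity estimate for unlabeled particles into such a lower bound without losing the leading constant.

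Section 2 reviews earlier work. Section 3 describes the score and the difficult scenes, Section 4 states the theorems, and Section 5 concludes. All proofs are in the appendix.

## 2 RELATED WORK

The theory of low-rank, sparse, and dense decompositions includes exact recovery [2], minimax rates [3], and convergence of the three-block iteration with a fixed penalty [4]. Thresholds for detecting a path in noise were obtained in [5]. The statistical models in these works corrupt the values of labeled pixels. They do not cover (1), where the noise moves the features and erases their identities.

A frame of the scene $\mathbb Z^2$ is known in probability as a perturbed lattice. By results of Holroyd and Soo [6] and Peres and Sly [7], the planar Gaussian perturbed lattices with and without an extra point are mutually singular for every $\sigma$. Peres and Sly proved that an extra point can be hidden in dimension three and higher. Their proof uses random paths with exponential intersection tails, which do not exist in the plane. These results therefore give no obstruction in the dimension of an image. In physics, Hauser et al. [8] argued by field-theoretic methods that planar charge diffusion enters a phase with power-law fidelity correlations. We need a rigorous bound of this kind with its leading constant, and prove one as Lemma 3.

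Several of our tools have earlier sources. The balance between logarithmic energy and entropy is that of Kosterlitz and Thouless [9], and logarithmic test functions are classical [10]. Splitting a perturbation into uniform pieces appears in [7]. Our Fourier bound is an instance of Uhlmann's principle that overlaps bound fidelity from below [11]. The unwrapping argument draws on multiscale neutralization of charges [12], hierarchical decoding [13], and synchronization on grids [14]. Smoothing a test to obtain a strong converse is in the spirit of [15]. To our knowledge, no sharp frame threshold was previously known for a moving object in an unknown, randomly displaced scene.

## 3 PROPOSED APPROACH

Turbulence in (1) moves features but does not create them. A slowly varying weighted count of features is therefore little affected by turbulence, while it does register an extra point. Both the detector and the difficult scenes come from this observation.

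### 3.1 Logarithmic Confidence Score

For $\rho\ge1$, let $\psi_\rho(p)=\log_+\big(\rho/\max(1,|p|)\big)$. A *candidate* is a sequence $z'_t=x'+(t-1)v'$ with $x',v'\in\mathbb Z^2$, $x'\in[-L,L]^2$, and $V/2\le|v'|\le3V$. A *radius vector* is $\rho=(\rho_1,\dots,\rho_T)$, where each $\rho_t$ is a power of two in $[1,V/4]$. Define

$$\Psi_t(p)=\psi_{\rho_t}(p-z'_t)-\frac1T\sum_{s=1}^T\psi_{\rho_s}(p-z'_s),$$

$$H(z',\rho)=\sum_{t=1}^T\sum_{p\in X_t}\Psi_t(p),\qquad\Lambda(\rho)=\Big(1-\frac1T\Big)\sum_{t=1}^T\log\rho_t.\tag{3}$$

Since $\sum_t\Psi_t=0$, every static scene contributes zero to the mean of $H$. An object following $z'$ contributes about $\Lambda$.

> **Algorithm 1: Detection by Logarithmic Confidence**
>
> **Input:** Frames $X_1,\dots,X_T$, and parameters $\eta\in(0,1)$, $B>0$.
>
> Accept a candidate $z'$ if $H(z',\rho)\ge(1-\eta)\Lambda(\rho)-B$ for every radius vector $\rho$.
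>
> **Output:** Any accepted candidate, or "no object" if there is none.

For fixed $T$, the number of scores is polynomial in $L$.

### 3.2 Scenes That Hide the Object

From distances much larger than $TV$, the object looks like a static surplus of one feature. We cancel this surplus by slightly dilating the scene around the starting point.

Choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[8TV,L/2]$, vanishes outside $[4TV,L]$, and satisfies $|\chi'(r)|\le C/r$. For $x\in\mathbb Z^2\cap[-L,L]^2$, set

$$h(p)=\frac1{2\pi}\int_{|p|}^\infty\frac{\chi(r)}r\,dr,\qquad S_\circ=\mathbb Z^2\cap[-5L,5L]^2,\qquad S_x=\{y-\nabla h(y-x):y\in S_\circ\}.\tag{4}$$

No feature moves by more than $1/2$, so $S_x$ is a scene.

## 4 THE FRAME THRESHOLD

### 4.1 Upper and Lower Bounds

**Theorem 1:** *Let $0<\alpha<1$, $\sigma>0$, $T>T^*+1$, and $\delta>0$. There are $\eta,B,R$, independent of $L$, such that the following hold for all large $L$ and every scene. For every track $z$, with probability at least $1-\delta$, Algorithm 1 returns $z'$ with $\max_t|z'_t-z_t|\le R$. If there is no object, it reports none with probability at least $1-\delta$.*

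**Theorem 2:** *Let $\alpha,\varepsilon\in(0,1)$. There is $\sigma_1(\alpha,\varepsilon)$ such that, for all $\sigma\ge\sigma_1$ and $T\le(1-\varepsilon)T^*$,*

$$\lim_{L\to\infty}\ \sup_{\hat x}\ \inf_{S,z}\ \mathbb P_{S,z}\big(|\hat x-x|\le L^{1-\varepsilon}\big)=0.$$

*The supremum is over all estimators, possibly randomized, based on $X_1,\dots,X_T$.*

### 4.2 Discussion of the Threshold

Formula (2) has a simple interpretation. There are about $L^2V^2$ tracks, and each frame supplies about $(\log V)/(4\pi\sigma^2)$ nats of evidence. Scales above $V$ supply essentially none, because the unknown scene can imitate the object there.

Theorem 2 places no restriction on computation. It remains valid if the frames are blurred, sampled, or corrupted by independent sensor noise, since an estimator could do this itself. In particular, it covers the decomposition of [1] with any parameters and any confidence map computed from the frames. In strong turbulence, none of these can improve the worst-case frame count of Algorithm 1 by a fixed percentage.

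The model is an idealization. Independence of the displacements and identical appearance of the features are our assumptions, and are not asserted in [1]. No reference image of the scene is supplied. The results are asymptotic, and we have not estimated $\sigma_1$.

## 5 CONCLUSION AND FUTURE WORK

In the particle model (1), the worst-case number of frames needed to find a linearly moving object is $(1+o(1))\,8\pi\sigma^2(1+1/\alpha)$, when first $L$ and then $\sigma$ tend to infinity. Across this threshold, the error falls from nearly the size of the field of view, on a logarithmic scale, to a constant. The exact threshold at fixed $\sigma$, and the effect of spatially correlated displacements, remain open.

## 6 APPENDIX

We first derive the theorems from lemmas, and then prove the lemmas. Constants $c,C$ never depend on $L$, the scene, or the track. A quantity is *negligible* if it is $O(L^{-m})$ for every $m$.

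The Hellinger affinity is $\operatorname{Aff}(P,Q)=\int\sqrt{dP\,dQ}$. It is multiplicative over independent observations, and cannot decrease when the same random map is applied to both laws.

### 6.1 Proof of Theorems 1 and 2

**Lemma 1:** *Let $\alpha\le\beta\le1$, $T-1>8\pi\sigma^2(1+\beta/\alpha)$, and $\delta>0$. There are $\eta,B,R$ such that, for large $L$ and every scene and track, with probability at least $1-\delta$:*

*(i) the candidate obtained by rounding $x$ and $v$ is accepted;*

*(ii) every accepted candidate with $|x'-x|\le3L^\beta$ has $\max_t|z'_t-z_t|\le R$.*

*If $\beta=1$ and there is no object, the probability that any candidate is accepted tends to zero, uniformly over scenes.*

Let $\mathbb P_\circ$ be the law of the frames for the scene $S_\circ$ with no object.

**Lemma 2:** *For every $\varepsilon_0>0$ there is $\sigma_0>0$ with the following property. Fix $\alpha$, $T$, $\delta>0$, and $\sigma^2=\sigma_0^2+\tau^2$ with $\tau>0$. Uniformly over tracks with $x\in\mathbb Z^2$ and over possibly randomized events $A$,*

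$$\mathbb P_{S_x,z}(A)\ge\delta\quad\Longrightarrow\quad\mathbb P_\circ(A)\ge L^{-(\alpha+\varepsilon_0)T/(4\pi\tau^2)-o(1)}.$$

Lemma 2 rests on the following estimate for one frame.

**Lemma 3:** *For every $\varepsilon_0>0$ there are $\sigma_0,c>0$ with the following property. Let $Q_z$ and $Q$ be the laws of one frame of the scene $\mathbb Z^2$, at turbulence level $\sigma_0$ and seen in $W'=[-3L,3L]^2$, with and without an object at $z\in W$. For all large $L$,*

$$\operatorname{Aff}(Q_z,Q)\ge cL^{-(1+\varepsilon_0)/(16\pi\sigma_0^2)}.$$

Theorem 1 is Lemma 1 with $\beta=1$.

For Theorem 2, decreasing $\varepsilon$ strengthens the claim, so assume $\beta:=1-\varepsilon\ge\alpha$. Take $\sigma_0$ from Lemma 2 with $\varepsilon_0=\alpha\varepsilon/8$, and put $T_1=\lfloor(1-\varepsilon/4)T^*\rfloor$. For all sufficiently large $\sigma$, we have $T\le T_1$ and

$$T_1-1>8\pi\sigma^2\Big(1+\frac\beta\alpha\Big),\qquad\frac{(\alpha+\varepsilon_0)T_1}{4\pi(\sigma^2-\sigma_0^2)}<2+2\alpha.\tag{5}$$

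An estimator may ignore frames, so it suffices to treat $T=T_1$.

Suppose that, for arbitrarily large $L$, some estimator succeeds with probability at least $2\delta$ for every scene and track. Take $\eta,B,R$ from Lemma 1. Let $\mathcal L$ be the list of accepted candidates with $|x'-\hat x|\le L^\beta$, replaced by the empty list if it has more than $(2R+1)^4$ members.

By Lemma 1, every track with integer $x,v$ satisfies $\mathbb P_{S_x,z}(z\in\mathcal L)\ge\delta$. There are at least $cL^{2+2\alpha}$ such tracks, so Lemma 2 gives

$$(2R+1)^4\ge\sum_z\mathbb P_\circ(z\in\mathcal L)\ge L^{2+2\alpha-(\alpha+\varepsilon_0)T_1/(4\pi\tau^2)-o(1)}.$$

The right side tends to infinity by (5), a contradiction. ∎

### 6.2 Proof of Lemma 1

**(i) The background contribution.** Let $H_0$ be the part of $H(z',\rho)$ due to the scene. It has mean zero. We claim that, for each fixed real $\lambda$,

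$$\log\mathbb Ee^{\lambda H_0}\le\pi\sigma^2\lambda^2\Lambda+C.\tag{6}$$

Let $D(p)=\max(1,\min_s|p-z'_s|)$. The bumps in (3) have disjoint open supports contained in $W$, so $|\nabla\Psi_t|\le1/D$ almost everywhere. Hence

$$|\Psi_t(y+\sigma g)-\Psi_t(y)|\le\sigma|g|\min\Big(1,\frac{1+\sigma|g|}{D(y)}\Big).$$

By Taylor's formula, the centered log moment generating function of $\Psi_t(y+\sigma g)$ is at most $\frac{\lambda^2}2\operatorname{Var}\Psi_t(y+\sigma g)+CD(y)^{-3}$. The remainders have a bounded sum over $y\in S$.

Let $m$ be the mean measure of the displaced scene. As an average of translates of $S$, it gives mass at most $(\ell+2)^2$ to each square of side $\ell$. Covering by squares of side $\sqrt r$, a disc of radius $r\ge1$ has mass at most $\pi r^2+Cr^{3/2}$. Integration by parts then gives

$$\int|\nabla\psi_{\rho_s}(p-z'_s)|^2\,dm(p)\le2\pi\log\rho_s+C.$$

The squares of the coefficients of each bump in $\Psi_1,\dots,\Psi_T$ sum to $1-1/T$. By the Gaussian Poincaré inequality, the variances therefore sum to at most $2\pi\sigma^2\Lambda+C$. This proves (6).

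Now choose $\eta$ so small that

$$K:=\frac{(1-\eta)^2(T-1)}{4\pi\sigma^2}>2\Big(1+\frac\beta\alpha\Big)\ge4.$$

**(ii) The true track.** For large $B$, the event $\sum_t(T+\sigma|g_t|)\le B/2$ has probability at least $1-\delta/4$. Work on this event. The rounded track is within distance $T$ of the true one, and each $\Psi_t$ is 1-Lipschitz. The object thus contributes at least $\Lambda-B/2$ to each score of the rounded track. By (6),

$$\mathbb P(H_0<-\eta\Lambda-B/2)\le Ce^{-cB}e^{-c\Lambda}.$$

The sum over dyadic radius vectors is below $\delta/4$ for large $B$. Fix such a $B$.

**(iii) Other candidates.** Put $r_t=|z'_t-z_t|$, and let $\rho_t$ be the largest allowed radius not exceeding $\max(1,r_t)$. Then $\Psi_t\le\psi_{\rho_t}(\cdot-z'_t)$, and the latter vanishes at $z_t$. The object therefore contributes at most $B/2$. Acceptance forces $H_0\ge(1-\eta)\Lambda-3B/2$, which by (6) has probability at most

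$$C\prod_t\rho_t^{-K/T}.\tag{7}$$

If $6TV<|x'-x|\le3L^\beta$, every $r_t$ is at least $V$. These candidates contribute at most $CL^{2\beta}V^{2-K}=o(1)$ in total. The same bound handles the case with no object.

If $|x'-x|\le6TV$, then $\rho_t\ge c(1+r_t)$. By the arithmetic-geometric mean inequality, (7) is at most

$$C\sum_{s<t}(1+r_s)^{-K/2}(1+r_t)^{-K/2}.$$

A candidate is determined by the two lattice points $z'_s,z'_t$. Also, $\max_i r_i\le C(r_s+r_t)$, since both tracks are linear. As $K/2>2$, the sum over candidates with $\max_ir_i>R$ is below $\delta/4$ for large $R$, uniformly in $L$. ∎

### 6.3 Proof of Lemma 2

Take $\sigma_0$ from Lemma 3. Replacing $\mathbb Z^2$ by $S_\circ$ changes the laws in that lemma negligibly in total variation, so its bound still applies. We regard the turbulence as a displacement of level $\sigma_0$ followed by one of level $\tau$.

**(i) Smoothing the event.** List the particle positions of all $T$ frames as a vector $\xi$. Let $F(\xi)$ be the probability of $A$ when $\xi+\tau g$ is observed in $W$. Let $G(\xi)$ be $\tau\Phi^{-1}(F(\xi))$ truncated to $[-\log L,\log L]$, where $\Phi$ is the normal distribution function.

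The Neyman–Pearson lemma for Gaussian shifts shows that $G$ is 1-Lipschitz in the Euclidean norm. It is invariant under relabeling within frames. Deleting $O(L^2)$ particles that lie outside $W'$ changes $F$ by at most $e^{-cL^2}$, and hence changes $G$ by $o(1)$.

Let $a_0$ list $T$ copies of $S_\circ$, and let $a_1$ also list the object positions. Put $\xi_i=a_i+\sigma_0g$ for $i=0,1$. Let $d$ have entry $\nabla h(y-x)$ for each copy of the feature $y$, and entry zero for the object. From (4),

$$\|d\|^2=Th(0)+O(1)=\frac{(1-\alpha)T}{2\pi}\log L+O(1),\qquad\|\nabla^2h(p)\|\le\frac C{(V+|p|)^2}.\tag{8}$$

Write $e=d/\|d\|$, and decompose $g=g^\perp+\zeta e$ orthogonally. Define

$$G_i=G(a_i-i\,d+\sigma_0g^\perp),\qquad m_i=\mathbb EG_i\qquad(i=0,1).$$

We will bound $|m_1-m_0|$.

**(ii) Two observable statistics.** Let $U(\xi)$ be $\sum_{p\in\xi}h(p-x)$, minus its mean under $\xi_0$, divided by $\|d\|$. Outside an event of negligible probability,

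$$U(\xi_i)=i\|d\|+\sigma_0\zeta+O(1).\tag{9}$$

Indeed, we may assume that $\zeta$ and all coordinates of $g$ are at most $\log L$ in absolute value. The object then contributes exactly $Th(0)$ to the sum. After the linear terms are removed, the features contribute independent centered remainders bounded by $C(\log L)^2(V+|y-x|)^{-2}$. The squares of these bounds sum to $O((\log L)^4/V^2)$. Truncating the coordinates changes the means negligibly, so Hoeffding's inequality gives (9).

Next, keep the particles of $\xi$ in $W'$, move each one by $p\mapsto p-U(\xi)\nabla h(p-x)/\|d\|$, and evaluate $G$. Call the result $\hat G(\xi)$. By (8), the vector with entries $\nabla h(p-x)$ is within $O(\log L/V)$ of $d$. Together with (9), this gives

$$\hat G(\xi_i)=G_i+O(1)\tag{10}$$

outside an event of negligible probability. Both $U$ and $\hat G$ depend only on the unlabeled particles in $W'$.

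**(iii) A Pythagorean bound.** Let $\Delta^2=(m_1-m_0)^2+\|d\|^2$, so that $\Delta=O(\log L)$. Consider the statistic

$$Z=\frac{(m_1-m_0)\hat G+\|d\|U}{\Delta}.$$

By (9) and (10), outside an event of negligible probability, $Z(\xi_i)$ is within $O(1)$ of

$$Z_i=\frac{(m_1-m_0)G_i+\|d\|(i\|d\|+\sigma_0\zeta)}\Delta.$$

Since $G_i$ depends only on $g^\perp$, each $Z_i$ is a $\sigma_0$-Lipschitz function of $g$. Their means differ by $\Delta$.

Partition the line into two half-lines and $O(\log L)$ intervals of length at most one between the means. The distances from any part to the two means sum to at least $\Delta-1$. By Gaussian concentration, the affinity of the two laws of $Z$ is therefore at most

$$C(\log L)\exp\big(-(\Delta-C)_+^2/(8\sigma_0^2)\big)$$

plus a negligible term. By Lemma 3, it is at least $cL^{-(1+\varepsilon_0)T/(16\pi\sigma_0^2)}$. Hence $\Delta^2\le(1+\varepsilon_0+o(1))T\log L/(2\pi)$. Subtracting $\|d\|^2$ and using (8),

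$$(m_1-m_0)^2\le(\alpha+\varepsilon_0+o(1))\frac{T\log L}{2\pi}.\tag{11}$$

**(iv) Returning to the event.** We have $\mathbb P_{S_x,z}(A)=\mathbb EF(\xi_1-d)$ and $\mathbb P_\circ(A)=\mathbb EF(\xi_0)$. Moreover, $|G(\xi_i-i\,d)-G_i|\le\sigma_0|\zeta|$ and $\operatorname{Var}G_i\le\sigma_0^2$.

If $\mathbb P_{S_x,z}(A)\ge\delta$, then $F(\xi_1-d)\ge\delta/2$ with probability at least $\delta/2$. Chebyshev's inequality then gives $m_1\ge-C$. By (11), with probability at least $1/2$,

$$G(\xi_0)\ge-\sqrt{(\alpha+\varepsilon_0+o(1))T\log L/(2\pi)}.$$

This exceeds the lower truncation level, so $F(\xi_0)\ge\Phi(G(\xi_0)/\tau)$ on that event. The Gaussian tail asymptotics complete the proof. ∎

### 6.4 Proof of Lemma 3

We use the following conventions. A site $u\in\mathbb Z^2$ owns the edges $u\to u+e_1$ and $u\to u+e_2$, and the face with lower-left corner $u$. Lattice distances use the maximum norm. The circulation of an edge function $w$ around each face is $\operatorname{curl}w$, and $\partial$ is the adjoint of curl. We write $[r]$ for the representative of $r$ modulo $1$ in $[-1/2,1/2)$. Ties will have probability zero.

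**Lemma 4:** *Let $N$ be large and $R_n=N^{8^n}$. Let $\omega$ be a random edge function whose pairs of values at the sites are i.i.d., symmetric under negation, and have a density. Suppose that $|\omega_e|\le1/2$, $\mathbb E\omega_e^2\le N^{-1/2}$, and $\mathbb P(|\omega_e|\ge1/8)\le N^{-1001}$. Then there are edge functions $w_n,w_\infty$ and face functions $\kappa_n$, determined by $\omega$, such that:*

*(a) $w_n\equiv\omega$ modulo $1$, and $\kappa_n$ depends only on $\operatorname{curl}\omega$ modulo $1$;*

*(b) their values at a site depend only on $\omega$ within distance $R_n+1$, or distance $2$ if $n=0$;*

*(c) at each site, $w_n=w_\infty$ and $\kappa_n=\operatorname{curl}w_\infty$ with probability at least $1-R_n^{-900}$;*

*(d) $\|\langle k,w_\infty-\omega\rangle\|_{L^2}\le N^{-9}\|k\|_2$ for every deterministic, finitely supported edge function $k$.*

Lemma 4 is proved in Section 6.5. We now prove Lemma 3.

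**(i) Reduction to counts.** For a large integer $s$, let $J=\mathbb Z^2\cap[-s^2,s^2]^2$. For $j\in J$, let $p_j$ be the minimum of the $\mathcal N(0,s^2I)$ density on $j+[-1,1]^2$. Then $\bar p:=\sum_jp_j<1$. By symmetry, $\sum_jp_jjj^\top=aI$, and Riemann sums give $a/s^2\to1$.

Fix $s$ with $s^2/a<1+\varepsilon_0/2$. Set $\sigma_0=sb$ and $N=b^2$, where $b$ is a large integer. In this proof, $C$ may depend on $s$ but not on $N$, and $o(1)$ refers to $N\to\infty$, uniformly in $L$.

Tile the plane by the cells $C_u=bu+[0,b)^2$. Translate by a vector of $b\mathbb Z^2$ so that $z\in C_0$. Every cell $C_v$ meeting the window then has $|v|_\infty\le L$.

A particle starting in $C_u$ has density at least $p_j/b^2$ on $C_{u+j}$. We may therefore assign it type $j$ with probability $p_j$ and place it uniformly in that cell. With probability $1-\bar p$, it has no type and follows its residual law. The type counts $n_u=(n_{u,j})_{j\in J}$ of the lattice features starting in $C_u$ are i.i.d. multinomial vectors.

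Let $q$ record the totals $\sum_jn_{u,j}$ for $|u|_\infty\le40L$, and the arrivals $\sum_jn_{v-j,j}$ for $|v|_\infty\le L$. Write $\mathsf p$ for its law. The observed frame can be generated from $q$. In each recorded starting cell, choose the untyped features as a uniform subset of the required size and sample their residual laws. Place the arrivals uniformly in their cells, and sample all more distant features independently.

Let $q^+$ be $q$ with one more arrival in $C_0$. The same procedure applied to $q^+$ adds a uniform point in $C_0$. The law of the object dominates $p_0$ times this uniform law. Therefore,

$$\operatorname{Aff}(Q_z,Q)\ge\sqrt{p_0}\sum_q\sqrt{\mathsf p(q)\mathsf p(q^+)}.\tag{12}$$

**(ii) Fourier transform.** Let $\Omega$ be the square root of the mass function of $n_u$, and put $\hat\Omega(\phi)=\sum_n\Omega(n)e^{2\pi\mathrm i\,n\cdot\phi}$. Let $\phi_u\in[-1/2,1/2)^J$ be independent with density $|\hat\Omega|^2$. This density is even. A *gauge change* is a map

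$$\phi_{u,j}\mapsto[\phi_{u,j}+\theta'_u+\theta_{u+j}],$$

where $\theta$ is supported in $|v|_\infty\le L$.

Suppose that $M$ is a function of $(\phi_u)_{|u|_\infty\le40L}$, that $|M|=1$, and that every gauge change multiplies $M$ by $e^{2\pi\mathrm i\theta_0}$. Then

$$|\mathbb EM|\le\sum_q\sqrt{\mathsf p(q)\mathsf p(q^+)}.\tag{13}$$

To see this, group the Fourier series of $\prod_u\hat\Omega(\phi_u)$ into parts $\hat\Omega_q$ according to the value of $q$. Parseval's identity gives $\|\hat\Omega_q\|_2^2=\mathsf p(q)$. Gauge changes preserve Lebesgue measure, so $\int M\hat\Omega_q\overline{\hat\Omega_{q'}}=0$ unless $q'=q^+$. The Cauchy–Schwarz inequality gives (13).

We also need two moment estimates. For each fixed $m$, and uniformly over real $f$ with $\sum_jf_j=0$,

$$\mathbb E|\phi_{u,j}|^{2m}=O(N^{-2m/3}),\qquad\mathbb E(2\pi f\cdot\phi_u)^2=\frac{1+o(1)}{4N}\sum_j\frac{f_j^2}{p_j}.\tag{14}$$

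Extend $\Omega$ using the gamma function. In the region $\max_j|n_j-Np_j|=O(N^{2/3})$, the first derivatives of $\log\Omega$ are $O(N^{-1/3})$. Those of order $r\ge2$ are $O(N^{1-r})$. Thus the $m$th differences of $\Omega$ are $O(N^{-m/3})\Omega$ there. The remaining multinomial mass is $O(e^{-cN^{1/3}})$, so Parseval's identity gives the first estimate.

For a fixed integer vector $f$ with zero sum, in the same region,

$$\frac{\Omega(n+f)}{\Omega(n)}-1=-\sum_j\frac{f_j(n_j-Np_j)}{2Np_j}+O(N^{-2/3}).$$

Consequently,

$$\mathbb E|e^{2\pi\mathrm if\cdot\phi_u}-1|^2=\|\Omega(\cdot+f)-\Omega\|_2^2=\frac1{4N}\sum_j\frac{f_j^2}{p_j}+o(1/N).$$

The left side equals $\mathbb E(2\pi f\cdot\phi_u)^2+O(N^{-4/3})$. Polarization gives the second estimate.

**(iii) A unit flow.** Consider the random walk with step $j-j'$, where $j,j'$ are independent with law $p_j/\bar p$. It is symmetric, irreducible, and of finite range, with covariance $(2a/\bar p)I$. By [16, Section 4.4, Theorem 4.4.4], its potential kernel $\mathcal G$ satisfies

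$$\mathbb E\mathcal G(u+j-j')-\mathcal G(u)=\mathbf 1_{u=0},\qquad\mathcal G(u)=\frac{\bar p}{2\pi a}\log|u|+\text{const}+O(|u|^{-2}).$$

Define

$$f_{u,j}=\frac{p_j}{\bar p}\Big(\sum_{j'}\frac{p_{j'}}{\bar p}\mathcal G(u+j')-\mathcal G(u+j)\Big)=-\frac{p_j\,j\cdot u}{2\pi a|u|^2}+O(|u|^{-2}),$$

where the expansion is for $u\ne0$. Then

$$\sum_jf_{u,j}=0,\qquad\sum_jf_{v-j,j}=\mathbf 1_{v=0},\qquad\sum_{|u|_\infty\le r}\sum_j\frac{f_{u,j}^2}{p_j}=\frac{\log r}{2\pi a}+O(1).\tag{15}$$

If phases did not wrap around modulo $1$, we could use $\exp(2\pi\mathrm i\sum_uf_u\cdot\phi_u)$ in (13). We use Lemma 4 to correct for the wrapping.

**(iv) Construction of $M$.** On the edge $u\to u+e_i$, set $\omega=[\phi_{u,e_i}-\phi_{u,0}]$. By (14), Lemma 4 applies for large $N$.

At site $u$, let $\tilde w,\tilde\kappa$ be $w_n,\kappa_n$ for the largest $n$ with $R_n\le|u|_\infty/10$, or for $n=0$ if there is none. Put $\tilde\nu=\tilde\kappa-\operatorname{curl}\tilde w$. The failure probability in Lemma 4(c) at $u$ is at most $C(N+|u|)^{-100}$. Hence

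$$\mathbb P(\tilde w=w_\infty\text{ and }\tilde\nu=0\text{ everywhere})\ge1-CN^{-98}.\tag{16}$$

For each $j\in J$, fix a lattice path from $0$ to $j$. Let $\Gamma_{u,j}$ be its translate by $u$, viewed as an integer edge function. The quantity

$$\lambda_{u,j}=\phi_{u,j}-\phi_{u,0}-\langle\Gamma_{u,j},\omega\rangle$$

is gauge invariant modulo $1$.

Let $\bar f=\sum_{u,j}f_{u,j}\Gamma_{u,j}$, and let $\gamma$ be the unit flow along a coordinate ray into the origin. By (15), $\langle\bar f,\nabla\theta\rangle=\theta_0=\langle\gamma,\nabla\theta\rangle$ for every finitely supported $\theta$. Thus $\bar f-\gamma$ is divergence-free, and equals $\partial\vartheta$ for some face function $\vartheta$.

Choose $\ell$ with $10L\le2^\ell<20L$, and set

$$Y_u=\sum_jf_{u,j}\big([\lambda_{u,j}]+\langle\Gamma_{u,j},\tilde w\rangle\big)+\vartheta(u)\tilde\nu(u),\qquad M=\exp\Big(2\pi\mathrm i\sum_{|u|_\infty<2^\ell}Y_u\Big).$$

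A gauge change leaves $[\lambda]$ and $\tilde\kappa$ fixed. It changes $\tilde w$ by an edge function $k\equiv\nabla\theta$ modulo $1$, which is supported within distance $2L$ of the origin by Lemma 4(b). The sum of the $Y_u$ therefore changes by

$$\langle\bar f,k\rangle-\langle\vartheta,\operatorname{curl}k\rangle=\langle\gamma,k\rangle\equiv\theta_0\pmod1.$$

So $M$ can be used in (13).

**(v) The expectation of $M$.** Split $\{|u|_\infty<2^\ell\}$ into a central square of fixed size and dyadic annuli, and call these regions $A_i$. Put

$$E_i=\exp\Big(2\pi\mathrm i\sum_{A_i}f_u\cdot\phi_u\Big),\qquad\zeta_i=\exp\Big(2\pi\mathrm i\sum_{A_i}(Y_u-f_u\cdot\phi_u)\Big)-1.$$

Then $M=\prod_iE_i(1+\zeta_i)$. If the central square is large enough, $\zeta_i$ depends only on the phases in $A_{i-1}\cup A_i\cup A_{i+1}$. Here we append one outer annulus with $E_i=1$ and $\zeta_i=0$.

By symmetry, $\cos r\ge1-r^2/2$, (14), and (15),

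$$\mathbb EE_i\ge\tfrac12,\qquad\prod_i\mathbb EE_i\ge cL^{-(1+o(1))/(16\pi aN)}.\tag{17}$$

Next,

$$Y_u-f_u\cdot\phi_u=\sum_jf_{u,j}([\lambda_{u,j}]-\lambda_{u,j})+\sum_jf_{u,j}\langle\Gamma_{u,j},\tilde w-\omega\rangle+\vartheta(u)\tilde\nu(u),$$

and $\sum_{u\in A_i}|f_u|^2\le C$. The variables $[\lambda]-\lambda$ are bounded, centered, and dependent only over a bounded range. By (14), they are nonzero with probability smaller than any power of $N$. The first term therefore sums over $A_i$ to $O(N^{-6})$ in $L^2$. The other two terms are controlled by (16) and Lemma 4(d). Altogether, $\mathbb E|\zeta_i|\le CN^{-6}$.

Let $\tilde{\mathbb E}$ be expectation with the complex weight $\prod_iE_i/\mathbb EE_i$. It has total mass one and factorizes over disjoint sets of regions. For a function $F$ of $r$ regions, $|\tilde{\mathbb E}F|\le2^r\mathbb E|F|$.

Put $B_m=\tilde{\mathbb E}\prod_{i\le m}(1+\zeta_i)$, with empty products equal to one. Expand the product. In each term containing $\zeta_m$, separate the maximal chain $I$ of indices descending from $m$ with gaps at most two. This gives

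$$B_m-B_{m-1}=\sum_IB_{\min I-3}\ \tilde{\mathbb E}\prod_{i\in I}\zeta_i.$$

There are at most $2^r$ chains of size $r$. Each involves at most $3r$ regions, and contains at least $r/3$ indices whose $\zeta_i$ are independent. Since $|\zeta_i|\le2$, we get $|\tilde{\mathbb E}\prod_I\zeta_i|\le(CN^{-2})^r$.

If all earlier ratios $|B_i/B_{i-1}|$ are at least $1/2$, then $|B_{\min I-3}|\le4^r|B_{m-1}|$. By induction, $|B_m/B_{m-1}-1|\le CN^{-2}$ for all $m$. There are $O(\log L)$ regions, so (17) yields

$$|\mathbb EM|\ge cL^{-(1+o(1))/(16\pi aN)-CN^{-2}}.$$

Finally, $aN=(a/s^2)\sigma_0^2$. Taking $N$ large and using (12) and (13) proves the lemma. ∎

### 6.5 Proof of Lemma 4

Constants in this proof are absolute. At each scale $R=R_n$, we construct an edge function $w$ and a face function $\nu$, whose values we call charges. With $\kappa=\operatorname{curl}w+\nu$, they satisfy:

- **(I1)** $w-\omega$ and $\nu$ are integer-valued, and $\kappa$ depends only on $\operatorname{curl}\omega$ modulo $1$.
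- **(I2)** The values of $w,\nu$ at a site are bounded by $R$ in absolute value, and are almost surely odd functions of $\omega$ within distance $R$.
- **(I3)** $\mathbb P(\nu(u)\ne0)\le R^{-1000}$ for every $u$.
- **(I4)** $\|\langle k,w\rangle\|_{L^2}\le N^{-1/5}\|k\|_2$ for every finitely supported $k$.

For $R=N$, take $w=\omega$ and $\kappa=[\operatorname{curl}\omega]$. We now pass from $R$ to $R^8$.

**(i) The correction rule.** Let $r_i=R^{5+i/100}$ for $0\le i\le200$. For a nonempty finite set $P$ of faces and $i<200$, let $\chi_{P,i}$ equal $1$ within distance $r_i$ of $P$, vanish beyond distance $r_{i+1}$, and be linear in the logarithm of the distance in between. Define

$$\Theta(P,i)=\langle\chi_{P,i},\kappa\rangle=\langle\chi_{P,i},\nu\rangle+\langle\partial\chi_{P,i},w\rangle.$$

All choices of points and paths below follow a fixed lexicographic rule.

1. Flag a face $u$ if $|\Theta(\{u\},i)|>1/2$ for some $i<100$.
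2. Join flagged faces at distance at most $3R^7$. In each component of diameter at most $30R^7$, choose a maximal $3R^6$-separated subset $P$. If an integer $m$ with $|m|\le R^4$ is within $1/3$ of $\Theta(P,i)$ for a majority of $i\in\{101,\dots,199\}$, set $\mu=m$ at the first point of $P$. Set $\mu=0$ elsewhere, and put $\kappa'=\kappa-\mu$.
3. Join faces of $\operatorname{supp}\nu\cup\operatorname{supp}\mu$ at distance at most $100R^7$. Consider each component of diameter at most $1000R^7$ on which $\nu-\mu$ has sum zero and $\ell_1$ norm at most $R^5$. Route its charges along shortest dual paths to its first face. This gives an integer edge function whose curl is the restriction of $\nu-\mu$ to the component. Add these functions to $w$ to obtain $w'$, and put $\nu'=\kappa'-\operatorname{curl}w'$.

Steps 1 and 2 use only $\kappa$, so (I1) is preserved. All steps commute with negation and have range $O(R^7)$. Only boundedly many components affect any edge in step 3. Thus $|w'-w|\le CR^5$ and $|\nu'|\le R+R^4$, and (I2) holds at scale $R^8$.

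**(ii) A good event.** Fix a site $u$, and let $D$ be the square of radius $R^8$ around it. Call $D$ *good* if both of the following hold:

- $D\cap\operatorname{supp}\nu$ is covered by at most eight squares of radius $3R$, centered at points of this set.
- $|\langle\partial\chi_{P,i},w\rangle|<1/4$ for all $i$ and all $P\subset D$ with $1\le|P|\le8$.

If the first condition fails, there are nine charged faces at mutual distances above $3R$. By (I2) and (I3), this has probability at most $(CR^{16-1000})^9$.

For the second condition, note that $\|\partial\chi_{P,i}\|_2^2\le C/\log R$ and $\|\partial\chi_{P,i}\|_\infty\le CR^{-5}$. Tile the plane by squares of side $3R$, colored periodically with four colors. Within one color, the contributions of the squares to $\langle\partial\chi_{P,i},w\rangle$ are independent, centered, and bounded by $CR^{-2}$. By (I4), their total variance is at most $CN^{-2/5}/\log R$.

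For large $N$, Bernstein's inequality bounds the failure probability of each test by $R^{-9000}$. There are at most $CR^{128}$ tests. Hence $D$ is good with probability at least $1-R^{-8000}$.

**(iii) The rule succeeds on the good event.** Suppose that $D$ is good. A face of $D$ can then be flagged only within distance $R^6$ of a charge. Choose a square around $u$, of radius between $R^8/4$ and $R^8/2$, whose boundary is at least $R^8/100$ from every charge. No component in steps 2 and 3 crosses this boundary, so we consider only the interior.

The covering centers have at most 28 pairwise distances. Each lies in $[r_i/4,4r_{i+1}]$ for at most two values of $i$. Choose $i<100$ for which none does. The charges then split into at most eight groups of diameter at most $r_i/2$, at mutual distances above $3r_{i+1}$.

At a face $y$ of a group, $\Theta(\{y\},i)$ is within $1/4$ of the group's total charge. Every group with nonzero total is therefore entirely flagged, and lies in one component of step 2.

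Flagged faces lie within $R^6+3R$ of the centers. So each component in step 2 has diameter at most $30R^7$, and its set $P$ has at most eight points. For $101\le i\le199$, the function $\chi_{P,i}$ equals $1$ on that component and $0$ on the other flagged components.

A group with total zero contributes to $\langle\chi_{P,i},\nu\rangle$ only if $\chi_{P,i}$ is nonconstant on it. Since its diameter is at most $R^6$, this happens for at most two of these indices. At least 83 of the 99 tests therefore give the total charge of the nonzero groups in the component, to within $1/4$. This total is $O(R^3)$, so step 2 subtracts it exactly.

It follows that $\nu-\mu$ is a sum of pieces with total zero and diameter at most $30R^7$. Each piece lies in one component of step 3. Those components therefore have total zero, and by the covering they have diameter at most $1000R^7$ and $\ell_1$ norm $O(R^3)$. Step 3 removes all of them, so $\nu'(u)=0$. This proves (I3) at scale $R^8$.

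**(iv) The corrections are small.** If $D$ is good and contains no charge, then $w'=w$ at $u$. Hence $\mathbb P(w'\ne w\text{ at }u)\le R^{-980}$. The difference is centered, bounded by $CR^5$, and dependent only over distance $2R^8$. Thus

$$\|\langle k,w'-w\rangle\|_{L^2}^2\le CR^{16+10-980}\|k\|_2^2\le R^{-900}\|k\|_2^2.$$

Summing the $L^2$ norms over the completed scales gives $\|\langle k,w'-\omega\rangle\|_{L^2}\le N^{-9}\|k\|_2$. Since $\|\langle k,\omega\rangle\|_{L^2}\le\sqrt2N^{-1/4}\|k\|_2$, this proves (I4) and closes the induction.

Properties (a) and (b) follow from (I1), (I2), and the initial choice. By the Borel–Cantelli lemma, $w_n$ is almost surely eventually constant on each edge, and we call its limit $w_\infty$. Summing the probabilities of later changes and using (I3) gives (c). Fatou's lemma gives (d). ∎
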